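# ON THE SIZE OF THE EXCEPTIONAL SETS IN A GENERAL STOCHASTIC APPROXIMATION PROCEDURE

Claude

*Autonomous unpublished manuscript*

In a scalar stochastic approximation procedure with decreasing gains $a_n$, the expected correction at step $n$ is allowed to vanish on a non-random set of Lebesgue measure $O(\theta_n)$, where $\theta_n\downarrow0$. Under the usual sign and growth conditions, and for errors with bounded densities and suitable moments, the procedure converges almost surely to the root if
$$\sum_n\min\{a_n,\ a_n^2\theta_n^{-1}\log(1/\theta_n)\}=\infty .$$
When the series converges there is a counterexample for every error law with an exponential moment. Under further conditions on the gains, errors and corrections, the wrong sign can be allowed on uniformly bounded sets of measure $o(a_n\log(1/a_n))$, and here $o$ cannot be replaced by $O$.

## 1. Introduction

The method of Robbins and Monro [10] locates the root of a regression function from noisy observations, and Blum [3] showed that it does so with probability one. Burkholder [4] let the regression function change from step to step. Evans and Weber [6] placed their hypotheses directly on the expected corrections, and noted that this covers regression functions $f_n$ tending to a limit $f$. One of their hypotheses says that the corrections point towards the root. Another says that they do not die out while the process is away from the root. The latter involves the unknown path of the process, and the criterion offered for it is a lower bound valid at every state away from the root.

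Bounds of this kind remain the standard tool. Burkholder's theorem and later results such as Sharia [13, Corollary 2.7] use an infimum over an annulus. The recent treatment of errors with finite $p$th moment by Nguyen, Nguyen, Nguyen and Maguluri [7, Theorem 2.1] assumes a Lyapunov inequality at every point. Such bounds are not inherited by $f_n$ when $f_n\to f$ only pointwise or in mean.

The errors themselves can prevent convergence to a false root; see Pemantle [8], [9] and, for time-dependent drifts, Barakat, Bianchi, Hachem and Schechtman [2]. These results use the form of the drift near a fixed point. We know of no corresponding result for moving sets of arbitrary shape. A bounded error density shows that a set of measure $o(a_n)$ is unlikely to be hit at step $n$, but this says nothing about sets much larger than one step.

This note determines how large such sets can be in one dimension, for decreasing gains and errors with bounded densities. For example, take independent normal errors and $a_n\asymp1/n$. Let $f$ be continuous with a single root, and let $f$ and the $f_n$ have the correct sign and a common linear bound. Then
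$$\int|f_n-f|\,dx=O\big(n^{-1}(\log n)^c\big)$$
guarantees almost sure convergence to the root if and only if $c\le2$. For $a_n\asymp n^{-\alpha}$, $1/2<\alpha<1$, the same holds with $n^{1-2\alpha}$ in place of $n^{-1}$, so the exceptional sets may exceed the step length by a power of $n$. As in [6], our convergence theorems need no regression model, while the counterexamples use smooth regression functions.

## 2. Notation and Results

Throughout, $1>a_1\ge a_2\ge\cdots>0$, $\sum a_n=\infty$ and $\sum a_n^2<\infty$. Starting from a constant $X_1$, let
$$X_{n+1}=X_n-a_n(M_n+\xi_n),\qquad n=1,2,\ldots.\tag{1}$$
Here $M_n$ is measurable with respect to $\mathcal F_n=\sigma(X_1,\ldots,X_n)$ and $E(\xi_n|\mathcal F_n)=0$. The root is $0$, and $a_nM_n$ is the expected correction. Write $|U|$ for the Lebesgue measure of $U$. Let $1>\theta_n\downarrow0$, and put $\ell(t)=t^{-1}\log(1/t)$, a decreasing bijection of $(0,1)$ onto $(0,\infty)$.

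In the following conditions $K\ge1$ is a constant.

(i) For each $\epsilon>0$, almost surely only finitely many $n$ satisfy both $|X_n|>\epsilon$ and $X_nM_n<0$.

(ii) $|M_n|\le K(1+|X_n|)$.

(iii) Given $\mathcal F_n$, the error $\xi_n$ has a density bounded by $K$, and $P(|\xi_n|>t|\mathcal F_n)\le P(\xi>t)$ for all $t$ and a fixed random variable $\xi\ge0$. Further, $E\xi^p<\infty$ and $\sum a_n^q<\infty$, where either $q=p=2$ or $1<q<p\le2$.

(iv) For each compact interval $J$ not containing $0$ there are $\delta>0$ and non-random Borel sets $U_n$, with $|U_n|=O(\theta_n)$, such that $|M_n|\ge\delta$ whenever $X_n\in J\setminus U_n$.

**THEOREM 1.** *Under (i)–(iv), $X_n\to0$ almost surely provided that*
$$\sum_n\min\{a_n,\ a_n^2\ell(\theta_n)\}=\infty.\tag{2}$$

The next result drops the sign condition (i).

**THEOREM 2.** *Suppose that (ii) holds, that (iii) holds with $q<p$, and that the following conditions are satisfied.*

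*(v) There is a function $\pi>0$ such that $P(\xi_n>t|\mathcal F_n)\ge\pi(t)$ and $P(\xi_n<-t|\mathcal F_n)\ge\pi(t)$ for all $n$ and all $t>0$.*

*(vi) For each $\epsilon>0$ there are $\delta>0$ and non-random Borel sets $U_n\subset[-K,K]$, with $|U_n|=o(a_n\log(1/a_n))$, such that $M_n\operatorname{sgn}X_n\ge\delta$ whenever $|X_n|\ge\epsilon$ and $X_n\notin U_n$.*

*Then $X_n\to0$ almost surely.*

Neither bound on the exceptional sets can be improved.

**THEOREM 3.** *Let the $\xi_n$ be independent and identically distributed, with mean zero and $Ee^{t|\xi_1|}<\infty$ for some $t>0$. There are smooth functions $f_n$, with $|f_n(x)|\le|x|$, such that the procedure with $M_n=f_n(X_n)$ satisfies*
$$P(\liminf X_n\ge1)\to1\qquad\text{as }X_1\to\infty .$$
*Moreover $f_n(x)=x$ outside an interval $I_n\subset[1,2]$, possibly empty, and no point lies in infinitely many $I_n$. The functions can be chosen*

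*(a) with $|I_n|\le\theta_n$ and $xf_n(x)>0$ for all $x\ne0$, if the series in (2) converges;*

*(b) with $|I_n|=O(a_n\log(1/a_n))$, if no sign condition is imposed.*

*For normal errors, $P(\liminf X_n\ge1)>0$ whatever the value of $X_1$.*

With normal errors, example (a) satisfies (i)–(iv). If also $\sum a_n^q<\infty$ for some $q<2$, example (b) satisfies the hypotheses of Theorem 2 with $O$ in place of $o$.

**COROLLARY.** *Let the errors be as in Theorem 3, with a bounded density, and fix $1\le r<\infty$. Consider the procedures with $M_n=f_n(X_n)$, where the $f_n$ are Borel, $xf_n(x)\ge0$, $|f_n(x)|\le K(1+|x|)$, and*
$$\int|f_n-f|^r\,dx=O(\theta_n)$$
*for some continuous $f$ with $xf(x)>0$ for $x\ne0$. All of them converge almost surely to $0$, from every starting point, if and only if (2) holds.*

Indeed, Chebyshev's inequality gives (iv) with $\delta=\frac12\min_J|f|$, and Theorem 3(a) gives the converse.

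Condition (i) is that of [6], and (ii) and (iii) imply the conditions with the same numbers there. When $p<2$ we ask slightly more of the gains than [6] does, although for $a_n\asymp n^{-\alpha}$ both requirements reduce to $\alpha p>1$. Condition (iv) is the new one. It is essential that the $U_n$ be non-random, since otherwise one could take $U_n=\{X_n\}$. For the same reason some noise is necessary.

Informally, an interval of length $\theta_n$ on which the correction vanishes can retain the process if it moves towards the root by about $a_n^2\ell(\theta_n)$ at each step. The main task is to show that no other sequence of sets does better, even one that recaptures paths after they escape. We do this with a Lyapunov function of the *distribution* of the process.

Three familiar ideas enter the argument. These are the formula for integrated quantiles used by Rockafellar and Uryasev [12], the splitting of the motion of ranked particles into drift and collision terms (see Banner and Ghomrasni [1]), and the touching of a graph by a parabola (see Caffarelli and Cabré [5]). We also use the inequality of von Bahr and Esseen [14]: $E|\sum Z_j|^p\le2\sum E|Z_j|^p$ for martingale differences $Z_j$ and $1\le p\le2$. The letters $c,C$ denote positive constants that may change from line to line.

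For an integrable variable $Y$, let $Q$ be its non-increasing right-continuous quantile function on $(0,1)$, and put $A(v)=\int_0^vQ$. Then $A$ is concave, and $E(Y;F)\le A(P(F))$ for every event $F$. For an integer $H\ge2$, let $\mu_H$ be the probability measure $dh/(hH\log2)$ on $[2^{-H},1]$. With $u_h=u+h(1-u)$, define
$$\Phi(u)=\int\frac{A(u_h)-A(u)}{u_h-u}\,\mu_H(dh),\qquad V_H(Y)=\min_{0\le u<1}\Big\{\Phi(u)+\frac{2-u^2}{1-u}\Big\}.$$
The minimum is attained, because $(1-u)\Phi(u)$ is continuous and tends to $0$ as $u\to1$. Clearly $V_H(0)\ge0$. The integrand is non-increasing in $h$, so $V_H(Y)$ is non-decreasing in $H$. Using $\Phi(u)\le Q(u)$ at $u=1-2/t$, when $t>2$, we get
$$P(Y<V_H(Y)-t)\le2/t\quad(t>0),\qquad\text{and hence}\qquad V_H(Y)\le4+2E|Y|.\tag{3}$$

Now consider one step $Y^*=Y+\Delta$, where $Y$ is measurable with respect to a $\sigma$-field $\mathcal G$ and $\Delta$ is integrable. Put $m=E(\Delta|\mathcal G)$. Starred symbols refer to $Y^*$. After adjoining an independent uniform variable to $\mathcal G$, we may write $Y=Q(T)$, with $T$ uniform on $(0,1)$ and $\mathcal G$-measurable. Set $\Gamma(v)=A^*(v)-E(Y^*;T<v)$, so that
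$$A^*(v)-A(v)=E(m;T<v)+\Gamma(v).\tag{4}$$
For $0<v<1$ and $y=Q^*(v)$ we have $A^*(v)=vy+E(Y^*-y)^+$. Therefore
$$\Gamma(v)=E[(Y^*-y)^+;T\ge v]+E[(y-Y^*)^+;T<v]\ge0.\tag{5}$$
Finally, put
$$G(u)=\frac1{H\log2}\int_{u+2^{-H}(1-u)}^1\frac{E(m;u\le T<v)+\Gamma(v)}{(v-u)^2}\,dv .$$

**LEMMA 1.** *Let $1<p\le2$ and $a>0$. Suppose that $P(|\Delta|>t|\mathcal G)\le P(a\zeta>t)$ for all $t$, where $\zeta\ge1$ and $E\zeta^p<\infty$. If $\|(Y^*)^-\|_p\le B$ and $V_H(Y^*)\le B$, then*
$$V_H(Y^*)-V_H(Y)\ge\inf_{0\le u<1}G(u)-C(2^Ha)^p,$$
*where $C$ depends only on $p$, $B$ and the law of $\zeta$.*

**Proof.** Let $u$ attain the minimum defining $V_H(Y^*)$, and put $\kappa=\int h^{-1}\mu_H(dh)\le2^H$. By (4),
$$V_H(Y^*)-V_H(Y)\ge\Phi^*(u)-\Phi(u)=G(u)-\frac{\kappa\,\Gamma(u)}{1-u}.$$
Concavity and Hölder's inequality give
$$\Phi^*(u)\ge(1-u)^{-1}\int_u^1Q^*\ge-B(1-u)^{-1/p}.$$
Hence $(1-u)^{-1}\le2B(1-u)^{-1/p}$, and so $(1-u)^{-1}\le C$. It remains to prove that $\Gamma(u)\le C\kappa^{p-1}a^p$. Since $\Gamma(0)=0$, we may assume $u>0$.

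The function $\Psi(v)=\int h^{-1}A^*(v_h)\,\mu_H(dh)$ is concave. By the definition of $V_H$,
$$\kappa A^*(v)\le\Psi(v)+2-v^2-(1-v)V_H(Y^*),\qquad 0\le v<1,$$
with equality at $v=u$. Replacing $\Psi$ by a supporting line at $u$, we find a real $x$ such that
$$A^*(v)\le A^*(u)+x(v-u)-(v-u)^2/\kappa .$$
As $Q^*$ is non-increasing, it follows that $Q^*(v)\le x-(v-u)/\kappa$ for $v>u$, and $Q^*(v)\ge x+(u-v)/\kappa$ for $v<u$. Thus
$$P(Y^*>x)=u,\qquad P(|Y^*-x|\le t)\le2\kappa t\quad(t>0).$$
Since $P(|\Delta|\le2aE\zeta\,|\,\mathcal G)\ge\frac12$, we also have
$$P(|Y-x|\le t)\le4\kappa(t+2aE\zeta)\le C\kappa t\qquad(t\ge a).\tag{6}$$

Let $F_0=\{T<u\}$, $F_1=\{Y>x\}$ and $F_2=\{Y^*>x\}$. Then $A^*(u)=E(Y^*;F_2)$ and $E(Y;F_2)\le E(Y;F_0)$, so
$$\Gamma(u)\le E[\Delta(1_{F_2}-1_{F_0})]\le E(|\Delta|;F_1\triangle F_2)+E(|\Delta|;F_0\triangle F_1).$$
The events $F_0$ and $F_1$ belong to $\mathcal G$, and one contains the other up to a null set. Hence
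$$P(F_0\triangle F_1)=|P(F_2)-P(F_1)|\le P(F_1\triangle F_2).$$
On $F_1\triangle F_2$ we have $|Y-x|\le|\Delta|$. Take $\zeta$ independent of $Y$. Stochastic domination and (6) now give
$$\Gamma(u)\le E\big[a(\zeta+E\zeta);\,|Y-x|\le a\zeta\big]\le E\big[a(\zeta+E\zeta)\min(1,C\kappa a\zeta)\big]\le C\kappa^{p-1}a^p,$$
because $\min(1,t)\le t^{p-1}$. ∎

**LEMMA 2.** *The following bounds hold for every $u\in[0,1)$.*

*(a) Let $W$ be a union of at most $L$ disjoint intervals of length $\eta$, where $L\ge H$. Suppose that $m\ge0$, and that on $\{m<\eta\}$ we have $Y\in W$ and $E(\Delta^-|\mathcal G)\ge2\eta$. Then $G(u)\ge\eta H/(512L)$.*

*(b) Let $W$ be a union of at most $L$ disjoint intervals of length $a$, and let $0<\delta\le B$. Suppose that $|m|\le Ba$, that $m\ge\delta a$ on $\{Y\notin W\}$, and that $P(\Delta>ta|\mathcal G)\ge\pi(t)>0$ for all $t>0$. Then*
$$G(u)\ge a\big(\delta/2-C(L+1)/H\big),$$
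*where $C$ depends only on $B$, $\delta$ and $\pi$.*

**Proof.** Call the intervals of $W$ *cells*. Their inverse images under $Q$ are disjoint intervals, which we call *rank intervals*.

(a) For $1\le i\le H$ put $h_i=2^{-i}(1-u)$ and $J_i=[u+h_i,u+2h_i)$. Let
$$\sigma_i=P(m<\eta,\ T\in J_i)/h_i,\qquad \Sigma=\sum_{i=2}^H\sigma_i .$$
For $v\in J_{i-1}$ we have $E(m;u\le T<v)\ge\eta(1-\sigma_i)h_i$, while $\int_{J_{i-1}}(v-u)^{-2}dv=1/(4h_i)$. So the term involving $m$ contributes at least $\eta(H-1-\Sigma)/4$ to the integral defining $G(u)$.

Intersecting $J_2,\ldots,J_H$ with the rank intervals gives at most $L+H\le2L$ non-empty disjoint intervals. Let $I\subset J_i$ be one of these, and let $z$ be the left endpoint of its cell. Put
$$F=\{m<\eta,\ T\in I\},\qquad \sigma=P(F),\qquad k(v)=P(F\cap\{T<v\}).$$
On $F$ we have $z\le Y\le z+\eta$ and $E(\Delta^+|\mathcal G)\ge E(\Delta^-|\mathcal G)\ge2\eta$.

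Let $v\in I$ and $y=Q^*(v)$. If $y\le z$, then $(Y^*-y)^+\ge\Delta^+$ on $F$. If $y>z$, then $(y-Y^*)^+\ge\Delta^--\eta$ on $F$. In either case (5) yields
$$\Gamma(v)\ge\eta\min\{k(v),\sigma-k(v)\}.$$
The function $k$ increases from $0$ to $\sigma$ on $I$ and has Lipschitz constant at most $1$, so $\int_I\Gamma\ge\eta\sigma^2/4$. Consequently
$$\int_I\frac{\Gamma(v)}{(v-u)^2}\,dv\ge\frac\eta{16}\Big(\frac\sigma{h_i}\Big)^2 .$$
Summed over all the intervals $I$, the ratios $\sigma/h_i$ give $\Sigma$. By the Cauchy–Schwarz inequality,
$$(H\log2)\,G(u)\ge\frac\eta4(H-1-\Sigma)+\frac{\eta\Sigma^2}{32L}.$$
The numbers $H-1-\Sigma$ and $\Sigma$ are non-negative, and one of them is at least $H/4$. Since $L\ge H$, (a) follows.

(b) $G(u)$ is the mean, under the probability measure $dv/((v-u)H\log2)$, of
$$g(v)=\frac{E(m;u\le T<v)+\Gamma(v)}{v-u}\ge-Ba .$$
Put $t=5B+1$, and choose $r\ge4B/\delta$ so large that $(r-1)\pi(t+1)\ge2B$. Write $d=v-u$ and $I(v)=[u+d/r,\ u+rd]$. The set of $v$ for which $I(v)$ contains $1$ or an endpoint of a rank interval has probability at most $(2L+1)\,2\log r/(H\log2)$. It suffices to show that $g(v)\ge\delta a/2$ for all other $v$. There are two cases.

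*Case I. $I(v)$ meets no rank interval.* Then $g(v)\ge\delta a(1-1/r)-Ba/r\ge\delta a/2$.

*Case II. $I(v)$ lies in one rank interval.* Let $z$ be the left endpoint of the cell, and let $y=Q^*(v)$. If $y\ge z+ta$, then (5) gives
$$\Gamma(v)\ge E(y-Y-m;\ u+d/r\le T<v)\ge(t-1-B)ad/2=2Bad .$$
If $y<z+ta$, it gives
$$\Gamma(v)\ge E[(\Delta-ta)^+;\ v\le T\le u+rd]\ge(r-1)\pi(t+1)ad\ge2Bad .$$
So $g(v)\ge Ba\ge\delta a$. ∎

**LEMMA 3.** *Assume (iii) and let $\epsilon>0$. For each Borel set $U$ of finite measure there is a non-random union $W$ of at most $C|U|/a_n$ disjoint intervals of length $a_n$ such that, for every $\mathcal F_n$-measurable $Y$,*
$$P(Y+a_n\xi_n\in U|\mathcal F_n)\le\epsilon\qquad\text{on }\{Y\notin W\}.$$
*Here $C$ depends only on $\epsilon$, $K$ and the law of $\xi$.*

**Proof.** Choose an integer $k\ge1$ with $P(\xi>k)\le\epsilon/2$. Include $[ja_n,(j+1)a_n)$ in $W$ when
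$$\big|U\cap[(j-k)a_n,(j+k+1)a_n)\big|>\epsilon a_n/(2K).$$
At most $2K(2k+1)|U|/(\epsilon a_n)$ integers $j$ qualify. On $\{Y\notin W\}$, the density bound shows that the conditional probability that both $|\xi_n|\le k$ and $Y+a_n\xi_n\in U$ is at most $\epsilon/2$. ∎

**Proof of Theorem 1.** The Lemma of Evans and Weber [6] states that $X_n$ converges almost surely to a finite limit if (i) holds, $a_n|M_n|/(1+|X_n|)\to0$ almost surely, and $\sum E|a_n\xi_n|^p<\infty$ for some $p\in(1,2]$. These conditions hold here. Fix a compact interval $J\subset(0,\infty)$ and a large integer $N$, and put
$$\tau=\inf\{n\ge N:\ X_n\notin J\text{ or }M_n<0\}.$$
By (i) and symmetry, it is enough to prove that $P(\tau=\infty)=0$.

Take $\delta$ and $U_n$ from (iv). Let $\hat M_n=M_n$ for $n<\tau$, and $\hat M_n=\delta$ for $n\ge\tau$. For $n\ge N$ this variable is $\mathcal F_n$-measurable, and $0\le\hat M_n\le B$ for a constant $B$. Define
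$$Y_n=-X_N1_{\{\tau>N\}}+\sum_{j=N}^na_j\hat M_j+\sum_{j=N}^{n-1}a_j\xi_j .$$
On $\{\tau>n\}$ we have $Y_n=a_nM_n-X_n$. The von Bahr–Esseen inequality gives $\sup_n\|Y_n^-\|_p<\infty$. The increments
$$\Delta_n=Y_{n+1}-Y_n=a_n\xi_n+a_{n+1}\hat M_{n+1}$$
are dominated as in Lemma 1, with $a=a_n$ and $\zeta=\xi+B+1$. Also $m_n=E(\Delta_n|\mathcal F_n)\ge0$.

Define $w_n$ by $\ell(w_n)=\min\{\ell(\theta_n),1/a_n\}$. Then $\theta_n\le w_n\downarrow0$, and $d_n=a_n^2\ell(w_n)$ is the general term of (2). Put $\beta=\frac12$ if $q=p$, and $\beta=1-q/p$ otherwise. Let
$$H_n=\lfloor\beta\log_2(1/w_n)\rfloor ,$$
a non-decreasing sequence. Since $\beta\le\frac12$, for $N$ large and $n\ge N$ we have
$$2\le H_n\le\log(1/w_n)\le w_n/a_n.\tag{7}$$

We verify the hypotheses of Lemma 2(a). The inequality $\hat M_{n+1}<\delta$ requires $\tau>n+1$ and $X_{n+1}\in U_{n+1}$, and hence $Y_n+a_n\xi_n\in-U_{n+1}$. By Lemma 3 with $\epsilon=\frac12$, we have $m_n\ge\delta a_{n+1}/2$ unless $Y_n$ lies in a non-random union of at most $Cw_n/a_n$ intervals of length $a_n$.

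The density bound gives $E(\xi_n^-|\mathcal F_n)=\frac12E(|\xi_n|\,|\mathcal F_n)\ge1/(8K)$. Therefore
$$E(\Delta_n^-|\mathcal F_n)\ge a_n/(8K)-m_n .$$
Take $\eta=a_{n+1}\min\{\delta/2,1/(24K)\}$, and cover the above union by intervals from a grid of mesh $\eta$. Lemma 2(a) then applies with $L=Cw_n/a_{n+1}$, which is at least $H_n$ by (7). As $a_n\ell(w_n)\le1$, it gives
$$\inf_uG(u)\ge c\,a_{n+1}^2\ell(w_n)\ge c\,d_n-2c(a_n-a_{n+1}).$$

Suppose that $\nu_n=V_{H_n}(Y_n)$ is bounded above. Since $V_{H_n}(Y_{n+1})\le\nu_{n+1}$, Lemma 1 applies with a constant independent of $n$, and
$$\nu_{n+1}-\nu_n\ge c\,d_n-2c(a_n-a_{n+1})-C(a_nw_n^{-\beta})^p .$$
If $q=p=2$, then $(a_nw_n^{-\beta})^p=d_n/\log(1/w_n)=o(d_n)$. Otherwise this quantity is at most $a_n^q$, because $w_n\ge a_n$, and so it is summable. In both cases (2) forces $\nu_n\to\infty$, a contradiction.

Thus $\sup\nu_n=\infty$, and by (3) a subsequence of $Y_n$ tends to $\infty$ in probability. But $Y_n$ is bounded on $\{\tau=\infty\}$, so this event has probability zero. ∎

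**Proof of Theorem 2.** We show that the expected correction has the right sign when taken over suitable blocks of steps.

Put $\gamma=(q-1)/(p-1)\in(0,1)$ and $n_1=1$. Let $n_{k+1}$ be the least integer for which
$$s_k=\sum_{n_k\le n<n_{k+1}}a_n\ge a_{n_k}^\gamma .$$
Then $s_k\le2a_{n_k}^\gamma$ and $\sum s_k=\infty$. If $a_{n_{k+1}}\ge a_{n_k}/2$, then $s_k^p\le C\sum_{n_k\le n<n_{k+1}}a_n^q$. Along the remaining $k$, the numbers $a_{n_k}$ decrease geometrically. Hence $\sum s_k^p<\infty$.

Write $N=n_k$, $N'=n_{k+1}$ and $s=s_k$. We work conditionally on $\mathcal F_N$, with $X_N=x$. All estimates below are uniform in the conditioning as $k\to\infty$. Let
$$S=\max_{N\le n<N'}\Big|\sum_{j=N}^na_j\xi_j\Big| .$$
Since $a_N=o(s)$, the inequalities of Doob and von Bahr–Esseen give $\|S\|_p\le C(a_N^{p-1}s)^{1/p}=o(s)$. Once $Ks\le\frac12$, (1) and (ii) give
$$\max_{N\le n\le N'}|X_n-x|\le2S+2Ks(1+|x|).\tag{8}$$

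Fix $\epsilon>0$, and take $\delta$ and $U_n$ from (vi). We claim that, for large $k$,
$$(\operatorname{sgn}x)\,E\sum_{N\le n<N'}a_nM_n\ge cs\qquad\text{if }|x|\ge2\epsilon.\tag{9}$$
By symmetry assume $x\ge2\epsilon$. Let $\tau$ be the first $n\ge N$ with $X_n\notin[x/2,2x]$. Put $\hat M_n=M_n$ for $n<\tau$, and $\hat M_n=\delta$ for $n\ge\tau$.

For large $k$, (8) shows that on $\{\tau<N'\}$ we have $S\ge x/8$, and then $|M_n-\hat M_n|\le CS$ throughout the block. Replacing $M_n$ by $\hat M_n$ therefore changes the left side of (9) by $o(s)$. If $x>2K$, then $\hat M_n\ge\delta$ and (9) follows.

So assume $x\le2K$, in which case $|\hat M_n|\le B=\delta+K(1+4K)$. Define
$$Y_n=\sum_{j=N}^{n-1}(a_j\xi_j+a_{j+1}\hat M_{j+1}),\qquad N\le n\le N',$$
and put
$$\rho=\frac{\delta^2}{1600(B+\delta)},\qquad R=\rho s,\qquad H_n=\Big\lfloor\frac{p-q}{2p}\log_2\frac1{a_n}\Big\rfloor .$$
The variables $Y_n/R$ are uniformly bounded in $L^p$. By (3), Lemma 1 applies to each of their steps, with $a=a_n/R$, $\zeta=\xi+B+1$ and a uniform constant. Since $R\ge\rho a_n^\gamma$, its error term satisfies
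$$C(2^{H_n}a_n/R)^p\le C(a_n/R)\,a_n^{(p-q)/2}=o(a_n/R).$$

The inequality $\hat M_{n+1}<\delta$ requires that $Y_n+a_n\xi_n$ lie in the set $x-a_NM_N-U_{n+1}$, which is non-random under our conditioning. Apply Lemma 3 with $\delta/(4B)$ in place of $\epsilon$. It shows that $E(\hat M_{n+1}|\mathcal F_n)\ge\delta/2$ unless $Y_n$ lies in a non-random union of $o(H_n)$ intervals of length $a_n$.

If $a_{n+1}\ge a_n/2$, Lemma 2(b) applies with $\delta/4$ and $\pi(t+B)$ in place of $\delta$ and $\pi(t)$. It gives
$$\inf_uG(u)\ge(\delta/8-o(1))\,a_n/R .$$
At the other steps $\inf_uG(u)\ge-Ba_n/R$, and the corresponding $a_n$ sum to at most $2a_N=o(s)$. Summing over the block, and using monotonicity in $H$, we obtain for large $k$
$$V_{H_{N'}}(Y_{N'}/R)\ge\delta/(10\rho).$$
By (3), $P(Y_{N'}<\delta s/20)\le40\rho/\delta$. Since $Y_{N'}\ge-Bs-S$,
$$EY_{N'}\ge\frac{\delta s}{20}-\frac{40\rho}\delta(B+\delta)s-ES=\frac{\delta s}{40}-o(s).$$
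Finally, $EY_{N'}$ differs from $E\sum_{N\le n<N'}a_n\hat M_n$ by at most $2Ba_N=o(s)$. This proves (9).

Let $\phi(x)=((|x|-2\epsilon)^+)^p$. Its derivative is Hölder continuous of order $p-1$, so $\phi(x-v)\le\phi(x)-\phi'(x)v+C|v|^p$. By (8) and (9), for large $k$,
$$E[\phi(X_{n_{k+1}})|\mathcal F_{n_k}]\le\phi(X_{n_k})+Cs_k^p\big(1+\phi(X_{n_k})\big)-cs_k|\phi'(X_{n_k})| .$$
The theorem of Robbins and Siegmund [11] applies to non-negative adapted variables $Z_k,\chi_k$ with $E(Z_{k+1}|\mathcal G_k)\le Z_k+\beta_k(1+Z_k)-\chi_k$, where $\beta_k\ge0$ is summable. It states that $Z_k$ converges and $\sum\chi_k<\infty$ almost surely.

Since $|\phi'|=p\phi^{1-1/p}$ and $\sum s_k=\infty$, it follows that $\phi(X_{n_k})\to0$. As $\epsilon$ is arbitrary, $X_{n_k}\to0$ almost surely. The $L^p$-bounded martingale $\sum a_n\xi_n$ converges almost surely, so (8) gives $X_n\to0$. ∎

**Proof of Theorem 3.** Choose $\sigma,t_0>0$ such that $Ee^{t\xi_1}\le e^{\sigma t^2}$ for $0\le t\le t_0$, and put $b=\min\{1,t_0,1/\sigma\}/15$. Define $w_n$ by
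$$\ell(w_n)=\min\{\ell(\theta_n),b/a_n\}\ \text{ in case (a)},\qquad \ell(w_n)=b/a_n\ \text{ in case (b)}.$$
Then $w_n\downarrow0$ and $a_n=o(w_n)$. In case (b), $w_n\sim b^{-1}a_n\log(1/a_n)$. Below we take $n\ge n_0$, with $n_0\ge2$ sufficiently large. For $n<n_0$ put $f_n(x)=x$ and $I_n=\emptyset$.

Let $v_n$ be the power of $2$ in $(w_n/4,w_n/2]$, and put
$$\lambda_n=3\ell(v_n)\le15\ell(w_n),\qquad d_n=\sigma\lambda_na_n^2\le a_n .$$
Then $Ee^{\lambda_n(a_n\xi_n-d_n)}\le1$. Let $e_n=v_n$ if $v_{n+1}<v_n$, and $e_n=0$ otherwise, so that $\sum e_n<\infty$.

We first control the errors by a recursion of the type used for waiting times in queues. Given $N\ge n_0$, let
$$D_N=0,\qquad D_{n+1}=(D_n+a_n\xi_n-d_n-e_n)^+ .$$
Say that a *failure* occurs at $n$ if $D_n+a_n\xi_n-d_n>v_n$. Up to the first failure we have $D_n\le v_n\le w_n/2$, and $D_n=0$ at the start of each run of indices on which $v_n$ is constant.

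The function $\varphi(t)=e^t-1-t$ satisfies $0\le\varphi(t^+)\le\varphi(t)$. Hence, for $y\ge0$,
$$E\varphi\big(\lambda_n(y+a_n\xi_n-d_n)^+\big)\le\varphi(\lambda_ny)+\lambda_nd_n .$$
Consider a run on which $v_n=v$ and $\lambda_n=\lambda$. By optional stopping, the probability that the first failure occurs in this run is at most
$$\frac{\sigma\lambda^2}{\varphi(\lambda v)}\sum_{\text{run}}a_n^2\le\sum_{\text{run}}a_n^2,$$
since $\varphi(\lambda v)\sim v^{-3}$ and $\lambda^2=9v^{-2}\log^2(1/v)$. So the probability of any failure is at most $\sum_{n\ge N}a_n^2$.

Call $n$ *idle* if we are in case (a) and $w_n>\theta_n$. In case (a) put $r_n=d_n+2a_n$ for idle $n$, and $r_n=d_n+2^{-n}$ for the other $n$. Then $\sum r_n<\infty$, because $d_n$, and also $a_n$ when $n$ is idle, are bounded by a multiple of the general term of (2). In case (b) put $r_n=0$. Let
$$z_n=1+w_n+\sum_{j\ge n}(r_j+e_j).$$
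Then $z_n\downarrow1$, and we may assume that $z_n+w_n\le2$ and $12a_n\le w_n$.

For idle $n$, put $f_n(x)=x$ and $I_n=\emptyset$. Otherwise let
$$I_n=[z_n-2w_n/3,\ z_n+w_n/3],\qquad I_n'=[z_n-w_n/2,\ z_n+w_n/4].$$
On $I_n'$ let $f_n$ equal $2^{-n}$ in case (a), and $-1$ in case (b). Outside $I_n$ let $f_n(x)=x$. In between, join the constant to $x$ smoothly by convex combinations. The intervals $I_n$ lie in $(1,2]$ and shrink to $1$, so $f_n$ and $I_n$ have the stated form.

We claim that if $0\le D\le w_n/2$ and $x\ge z_n-D$, then
$$x-a_nf_n(x)\ge z_n-D+d_n-r_n.\tag{10}$$
For idle $n$, the left side is $(1-a_n)x\ge z_n-D-2a_n$. For other $n$ and $x\in I_n'$, (10) follows from the value of $f_n$ and the bound $d_n\le a_n$. To the right of $I_n'$, the left side is at least $(1-a_n)(z_n+w_n/4)\ge z_n+a_n$. This proves (10).

Suppose that $X_N\ge2$ and that no failure occurs. Then $X_n\ge z_n-D_n$ for all $n\ge N$, by induction, since (10) gives
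$$X_{n+1}\ge z_n-r_n-(D_n+a_n\xi_n-d_n)\ge z_n-r_n-e_n-D_{n+1}\ge z_{n+1}-D_{n+1}.$$
In particular $X_n>1$ for all $n\ge N$. The failures are independent of $X_N$, so
$$P(\liminf X_n\ge1)\ge P(X_N\ge2)\Big(1-\sum_{n\ge N}a_n^2\Big).$$
For fixed $N$ we have $P(X_N\ge2)\to1$ as $X_1\to\infty$, because $X_{n+1}\ge(1-a_n)X_n-a_n\xi_n$ whenever $X_n\ge0$. For normal errors, $P(X_N\ge2)>0$ for every $X_1$. The functions $f_n$ do not depend on $N$, so taking $N$ large proves both assertions. ∎
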